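\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Ot}{\widetilde O}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\DA}{{\rm DiffAbund}}
\newcommand{\MM}{{\rm MM}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[BatchUnifrac]{BatchUnifrac: Exact computation of the Unifrac metric in sublinear time per pair of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The EMDUnifrac algorithm of McClelland and Koslicki compares two samples on a phylogenetic tree in time linear in the number $s$ of taxa present. A study with $N$ samples then takes $O(N^2s)$ time. We improve this by a polynomial factor on every tree. We map the samples, in nearly linear time, to vectors with $O(s\log^2N)$ nonzero entries whose squared Euclidean distances are \emph{exactly} the Unifrac distances, whatever the size and depth of the tree. All distances can then be computed in time $N^{o(1)}$ per pair when $s\le N^{0.16}$, and in total time $O(N^{2.69})$ when $s=N$. The dominant differentially abundant clades of every pair, and access to its minimizing flow, also take sublinear time per pair. Average distances between groups of samples, together with the contribution of every clade, take $O(Ns\log N)$ time in total, which is optimal. Up to logarithmic factors, computing all Unifrac distances is equivalent to counting the taxa shared by each pair of samples.
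\end{abstract}

\maketitle

\section{Introduction}

Comparative studies in microbial ecology rarely stop at two communities. They collect many samples, measure how much each pair differs, and ask which organisms account for the differences. The usual phylogenetic measure is Unifrac \cite{LK,LHKK}, which Evans and Matsen \cite{EM} identified with the earth mover's distance on a tree. McClelland and Koslicki \cite{MK} used this to compute the distance, a minimizing flow and a vector of differential abundances in linear time. For one pair of samples this is optimal. For $N$ samples with at most $s$ taxa each, it gives $O(N^2s)$ time, although the samples have total size only $Ns$. Later exact software, such as Striped Unifrac \cite{Striped}, reorganizes the computation but still does at least linear work per pair. Sketching \cite{Indyk} is faster but approximate.

Work can be shared between pairs by viewing Unifrac as an $\ell_1$ distance with one coordinate per edge. All pairwise $\ell_1$ distances can be found using fast matrix multiplication \cite{Mat,ILLP,VWY,LUW}, and Indyk and Silwal \cite{IS} multiply an $\ell_1$ distance matrix by a vector in time nearly linear in the total size of the coordinate vectors. These are the closest earlier results that we know. However, a single taxon gives a nonzero coordinate to every edge above it. On a deep tree, merely writing down these vectors can take as long as running EMDUnifrac on all pairs.

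In this article, we replace the edges by coordinates in which a sample with few taxa stays sparse on every tree, and in which the distance is a quadratic form. To our knowledge, this gives the first exact algorithms that are polynomially faster than $N^2s$ on arbitrary trees. This is so even for a path, where the problem is to compare $N$ weighted point sets on the real line.

We first explain the new coordinates and what they say about differentially abundant operational taxonomic units (OTUs). We then describe their use in large studies and compare running times. Finally, we prove the algorithms correct and show in what sense they cannot be improved.

\section{Identifying differentially abundant OTUs across many samples}

Let $T$ be a tree with $n$ nodes, root $\rho$, edge set $E$ and lengths $l(e)\ge0$, and let $D_{u,v}$ be the distance between nodes $u$ and $v$. The samples $P_1,\dots,P_N$ are probability distributions on the nodes, each supported on at most $s$ of them. We write $P_i(e)$ for the total mass of $P_i$ below the edge $e$. A \emph{flow} from $P_i$ to $P_j$ is a nonnegative matrix $M$ with row sums $P_i$ and column sums $P_j$. The weighted Unifrac distance is the least cost of a flow, and by \cite{EM,MK} it is
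\begin{equation}\label{eq:U}
U_{i,j}=\min_M\sum_{u,v}D_{u,v}M_{u,v}=\sum_{e\in E}l(e)\,|P_i(e)-P_j(e)|.
\end{equation}
The differential abundance vector of the pair has entries $\DA_{i,j}(e)=l(e)(P_i(e)-P_j(e))$. To compare groups of samples, we take $x,y\in\R^N$ and put
\begin{equation}\label{eq:C}
C_{x,y}(e)=\sum_{i,j}x_iy_j\,|\DA_{i,j}(e)|.
\end{equation}
When $x$ and $y$ are uniform distributions on two groups, this has the following meaning:
\begin{quote}
$C_{x,y}(e)$ is the part of the average Unifrac distance between the two groups that is due to the clade below $e$.
\end{quote}
Pooling each group into one sample does not give this number, because differences of opposite sign cancel.

Our starting point is to draw sample $i$ as a region above the tree, with indicator function
\[
F_i(e,z)=\one[z<P_i(e)],\qquad e\in E,\ z\ge0 .
\]
By \eqref{eq:U},
\begin{equation}\label{eq:L2}
U_{i,j}=\sum_{e}l(e)\int_0^\infty\big(F_i(e,z)-F_j(e,z)\big)^2\,dz=\|F_i-F_j\|^2 .
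\end{equation}
This is the classical proof that an $\ell_1$ distance is a squared Euclidean distance \cite{DL}. What we add is one orthogonal basis in which all the $F_i$ are sparse.

For a toy example, take the path $\rho,a,b$ with two edges of length one, and the samples $P_1=\delta_b$, $P_2=\frac12(\delta_\rho+\delta_b)$ and $P_3=\delta_a$. On $E\times[0,1)$, let $h$ be $1$ on the upper edge and $-1$ on the lower edge, and let $h'$ be $1$ for $z<\frac12$ and $-1$ otherwise. The functions $1,h,h'$ are orthogonal with squared norm $2$, and
\[
F_1=1,\qquad F_2=\tfrac12+\tfrac12h',\qquad F_3=\tfrac12+\tfrac12h .
\]
All three distances therefore equal $1$.

In general we use products of unbalanced Haar functions \cite{GS}, with one factor on a path of the tree and one on the abundance axis. That intervals have sparse Haar expansions is standard. Gorman and Lladser \cite{GL} used Haar-like bases on phylogenies to sparsify covariance matrices and to define a different distance between samples. Dyadic decompositions were used to relate range queries to sparse triangle counting in \cite{DKPV}.

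\section{Application to large studies}

Clustering and nearest neighbor analyses usually start from the whole matrix $U$, which Theorem~\ref{thm:main} computes. Theorems~\ref{thm:heavy} and~\ref{thm:flow} explain each entry by its dominant clades and its minimizing flow.

Other analyses need only products of $U$ with vectors. Examples are the average distance within or between groups, and the choice of the most central sample. Theorem~\ref{thm:sums} computes such a product, and the vector $C_{x,y}$, without forming $U$. For $N=2$ it gives the distance and the contribution of each edge in linear time, as EMDUnifrac does. Iterative methods for principal coordinate analysis use products with the matrix of squared distances, and these are covered by Theorem~\ref{thm:main}(c).

\subsection{Speed comparison to earlier methods}

Our comparison is of worst-case bounds, and we report no experiments. In the table we omit the $O(n)$ time needed to read the tree.

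\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Task & Previous bound & This article\\ \hline
All distances, $s\le N^{0.16}$ & $O(N^2s)$ & $N^{2+o(1)}$\\
All distances, $s\ge N^{0.16}$ & $O(N^2s)$ & $N^{1.84+o(1)}s$\\
All distances, $s\ge N^{0.69}$ & $O(N^2s)$ & $O(N^{1.69}s)$\\
The vectors $Ux$ and $C_{x,y}$ & $O(N^2s)$ & $\Theta(Ns\log N)$\\
Product with the matrix $(U_{i,j}^2)$ & $O(N^2s)$ & $O(Ns^2\log^4N)$
\end{tabular}
\end{center}

The pseudocode in \cite{MK} visits every node of $T$. It takes $O(s)$ time per pair when run on the induced trees defined below, and we use that bound here.

The $\ell_1$ methods of \cite{ILLP,VWY,LUW,IS} give the first four bounds of the last column, up to logarithmic factors, with $s$ replaced by the number of edges $e$ for which $P_i(e)>0$. On trees of polylogarithmic height they therefore already match these bounds up to such factors. On a path or a caterpillar, this number can be of order $Ns$ even after unused nodes are suppressed, and they gain nothing over $N^2s$. The first three rows rely on fast matrix multiplication, and the last two do not.

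\section{Proof of correctness}

\subsection{Definitions and algorithm}

We assume $N\ge2$, and each sample is given as the list of its nonzero masses. It is convenient to allow nonnegative measures of any total mass, with $U$ defined by the last expression in \eqref{eq:U}. Arithmetic operations and comparisons take unit time, and all algorithms are deterministic. The notation $\Ot$ hides a factor $(\log nN)^{O(1)}$.

For a node $v$, let $\chi_v\in\R^E$ be the indicator of the path from $\rho$ to $v$. We give $\R^E$ the form $\langle f,g\rangle=\sum_el(e)f(e)g(e)$.

For a set $A$ of nodes, the \emph{induced tree} $T[A]$ consists of $\rho$, the nodes of $A$ and their lowest common ancestors. It has at most $2|A|$ edges. These represent edge-disjoint paths of $T$ and inherit their lengths. One traversal of $T$ constructs $T[A]$. It is also standard that $T[A]$ can be constructed in $O(|A|)$ time when $A$ is sorted in preorder, since lowest common ancestors take constant time after linear preprocessing \cite{HT}. One bucket sort puts all the supports in preorder.

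Let $\MM(N,g)$ be the time needed to multiply an $N\times g$ matrix by a $g\times N$ matrix, and put
\[
\tau(N,s)=\min_{g\ge1}\Big(\MM(N,g)+\frac{(Ns)^2}{g}\Big).
\]
We have $\tau(N,s)=\Omega(N^2+Ns)$, and $\tau(aN,bs)=O(a^2b^2\tau(N,s))$ for positive integers $a,b$. By \cite{VXXZ}, $\MM(N,\lceil N^{0.32}\rceil)=N^{2+o(1)}$ and $\MM(N,N)=O(N^{2.372})$. Take $g=\lceil sN^{0.16}\rceil$ or $g=\lceil sN^{0.314}\rceil$, and cut the product into blocks of these two shapes, respectively. This gives
\begin{equation}\label{eq:tau}
\tau(N,s)\le N^{2+o(1)}+N^{1.84+o(1)}s,\qquad \tau(N,s)=O(N^{2.372}+N^{1.686}s).
\end{equation}

Algorithm~\ref{alg} lists the steps for computing $U$. The lemmas below give their details.

\begin{algorithm}[ht]
\caption{: BatchUnifrac}\label{alg}
\begin{algorithmic}[1]
\STATE Contract the edges of length zero, and cut the tree into pieces (Lemma~\ref{lem:pieces}).
\FOR{each piece}
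\STATE Write each sample as a signed sum of corners (Lemma~\ref{lem:corners}).
\STATE Build bases on the abundance axis (Lemma~\ref{lem:haar}) and on the edges (Lemma~\ref{lem:tree}).
\STATE Expand each corner of sample $i$ in the product basis, and add it to row $i$ of a matrix $\Phi$.
\ENDFOR
\STATE Compute $G=\Phi\,{\rm diag}(\mu)\,\Phi^{\sf T}$, where $\mu$ lists the squared norms of the basis functions.
\STATE Output $U_{i,j}=G_{i,i}+G_{j,j}-2G_{i,j}$ for all $i,j$.
\end{algorithmic}
\end{algorithm}

\subsection{Proof of correctness}

The first lemma removes the dependence on the size of the tree.

\begin{lemma}\label{lem:pieces}
In $O(n+Ns)$ time we can construct $O(s)$ rooted trees $T^a$, called pieces, measures $P_i^a$ on them, and a partial map $e\mapsto\bar e$ from $E$ to their edges, with the following properties.
\begin{enumerate}
\item Each piece has at most $2N$ edges, and $\sum_a|\supp P_i^a|=O(s)$ for each $i$.
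\item If $\bar e$ is an edge of $T^a$, then $P_i(e)=P_i^a(\bar e)$ for all $i$. If $\bar e$ is undefined, then $P_i(e)=0$ for all $i$.
\item The length of an edge of a piece is the total length of the edges mapped to it.
\end{enumerate}
In particular, $U$ is the sum of the distance matrices of the pieces.
\end{lemma}

\begin{proof}
Pass to the tree induced by the union of the supports. It has at most $2Ns$ edges. Let $\bar e$ be the induced edge whose path contains $e$, if there is one. Each $P_i(\cdot)$ is constant along such a path and vanishes off these paths.

We partition the induced edges, working from the leaves upward. Each node $v$ passes to its parent an \emph{open} subtree, rooted at $v$, with fewer than $N$ edges. To form it, start with no edges. For each child in turn, add the edge to that child and the open subtree of that child. Whenever at least $N$ edges have accumulated, close them off as a piece rooted at $v$ and start again. At $\rho$, close off whatever remains. Every piece has fewer than $2N$ edges, and all but one have at least $N$. Hence there are at most $2s+1$ pieces.

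Define the measures in the order in which the pieces were closed. The measure $P_i^a$ vanishes at the root of $T^a$. At any other node $v$ of $T^a$, its mass is $P_i(\{v\})$ plus the total masses of the $P_i^b$ for the pieces $T^b$ rooted at $v$. Each edge from $v$ to a child lies either in $T^a$ or in one of these $T^b$, so (2) follows by induction from the leaves. A node is a non-root node of at most one piece. Thus sample $i$ has at most $s+(2s+1)$ nonzero masses in all, and they are computed in $O(s)$ time.
\end{proof}

Next, we write the region of a sample as a signed sum of a few product sets.

\begin{lemma}\label{lem:corners}
Let $P$ be a measure on a rooted tree, supported on $r$ nodes. There are at most $4r$ triples $p=(v_p,t_p,\sigma_p)$, called corners, where $v_p$ is a node, $t_p>0$ is one of the values $P(e)$, and $\sigma_p=\pm1$, such that
\begin{equation}\label{eq:corners}
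\one[z<P(e)]=\sum_p\sigma_p\,\chi_{v_p}(e)\,\one[z<t_p]\qquad\text{for all edges $e$ and all $z\ge0$.}
\end{equation}
They are found in $O(r)$ time from the tree induced by $\supp P$.
\end{lemma}

\begin{proof}
An induced edge with upper end $u$ and lower end $v$ represents a path with indicator $\chi_v-\chi_u$. On this path $P(e)$ has a constant value $t>0$. Take the corners $(v,t,+1)$ and $(u,t,-1)$. There are at most $2r$ such paths, they are edge-disjoint, and $P(e)=0$ off their union.
\end{proof}

We now construct bases for the two factors in \eqref{eq:corners}. The first is the unbalanced Haar basis.

\begin{lemma}\label{lem:haar}
Give $1,\dots,m$ positive weights $\lambda$, and let $\mathcal B$ be a full binary tree with leaves $1,\dots,m$ in this order. Then $\R^m$ has a basis, orthogonal for the weights $\lambda$, in which the indicator of $\{1,\dots,k\}$ has at most $1+{\rm depth}_{\mathcal B}(k)$ nonzero coefficients, for every $k$. After $O(m)$ preprocessing, each such coefficient and each squared norm takes constant time.
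\end{lemma}

\begin{proof}
Take the constant function $1$. For each internal node, with leaf sets $L$ and $R$ below its two children, also take
\[
h=\frac{\one_L}{\lambda(L)}-\frac{\one_R}{\lambda(R)} .
\]
Each $h$ has weighted sum zero. Of any two of these $m$ functions, either the supports are disjoint, or one has weighted sum zero and the other is constant on its support. So they are orthogonal. If $k\notin L\cup R$, then the indicator of $\{1,\dots,k\}$ is constant on the interval $L\cup R$, and hence orthogonal to $h$. This leaves the constant function and the ancestors of $k$. Their inner products and norms are read from the prefix sums of $\lambda$.
\end{proof}

For the edges we combine heavy paths with biased binary trees, in the manner of Sleator and Tarjan \cite{ST}.

\begin{lemma}\label{lem:tree}
For a rooted tree with $m\ge1$ edges of positive length, we can construct in $O(m\log 2m)$ time an orthogonal basis of $\R^E$ in which every $\chi_v$ has $O(\log 2m)$ nonzero coefficients. These can be listed in $O(\log 2m)$ time.
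\end{lemma}

\begin{proof}
Let $|e|$ count $e$ and the edges below it. Continue each edge $e$ by a child edge $e^+$ of largest size, if it has any. This partitions $E$ into downward paths. Put $w(e)=|e|-|e^+|$, or $w(e)=1$ if $e$ has no child edge. On a path with top edge $f$, the weights $w$ sum to $|f|$.

On this path we use the binary tree of Gilbert and Moore \cite{GM}. Divide $[0,1)$ into consecutive intervals of lengths $w(e)/|f|$, and take the compressed binary trie of their midpoints. The midpoint for $e$ is more than $w(e)/(2|f|)$ away from the others, so its depth is at most $2+\log_2(|f|/w(e))$. Apply Lemma~\ref{lem:haar} to this binary tree with $\lambda=l$. The bases of all the paths together form an orthogonal basis of $\R^E$.

The path from $\rho$ to $v$ is a union of prefixes of $r$ of the paths. Let the $k$th prefix run from the top edge $f_k$ to the edge $e_k$. For $k<r$, the edge $f_{k+1}$ is a child of $e_k$ other than $e_k^+$. Hence $|f_{k+1}|\le w(e_k)$ and $|f_{k+1}|\le|f_k|/2$. The second inequality gives $r\le1+\log_2m$. By the first, the number of nonzero coefficients is at most
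\[
\sum_{k=1}^r\Big(3+\log_2\frac{|f_k|}{w(e_k)}\Big)\le3r+\log_2|f_1|=O(\log 2m).
\]
We list them by walking up from the leaves $e_k$ in the binary trees.
\end{proof}

These lemmas give the main result.

\begin{theorem}\label{thm:main}
Let $P_1,\dots,P_N$ be samples on an arbitrary tree with $n$ nodes, each supported on at most $s$ nodes.
\begin{enumerate}
\item[(a)] In $O(n+Ns\log^2N)$ time we can construct weights $\mu_k>0$ and a matrix $\Phi$ with $O(s\log^2N)$ nonzero entries per row such that, for all $i$ and $j$,
\[
U_{i,j}=\sum_k\mu_k(\Phi_{i,k}-\Phi_{j,k})^2 .
\]
\item[(b)] The matrix $U$ can be computed exactly in time $O(n+\tau(N,s)\log^4N)$. This is at most $O(n)+N^{2+o(1)}+N^{1.84+o(1)}s$, and at most $O(n+N^{2.38}+N^{1.69}s)$.
\item[(c)] The matrix $(U_{i,j}^2)$ can be multiplied by a vector in time $O(n+Ns^2\log^4N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Contracting the edges of length zero changes no distance and enlarges no support. Do so, apply Lemma~\ref{lem:pieces}, and fix a piece $T^a$.

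Let $t_1<\dots<t_m$ be the distinct values among the corners of $P_1^a,\dots,P_N^a$, and let $t_0=0$. Each value has the form $P_i^a(e)$, so $m\le2N^2$. Consider the functions on $[0,t_m)$ that are constant on each $[t_{k-1},t_k)$. Apply Lemma~\ref{lem:haar} to them, with weights $t_k-t_{k-1}$ and a balanced binary tree. In the resulting basis, each $\one[z<t_k]$ has $O(\log N)$ nonzero coefficients. In the basis of Lemma~\ref{lem:tree}, so does each $\chi_v$.

The products of one function from each basis are orthogonal for the norm in \eqref{eq:L2}. Each term of \eqref{eq:corners} has $O(\log^2N)$ nonzero coefficients in this product basis. Let $\Phi_{i,k}$ be the coefficient of the $k$th product in $\one[z<P_i^a(e)]$, and let $\mu_k$ be the squared norm of that product. By \eqref{eq:L2} and orthogonality, the stated identity holds for the piece. We concatenate the coordinates of all pieces to obtain it for $T$.

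Each sample has $O(s)$ corners over all pieces, which gives the bound on each row. Sorting the values and building the bases takes $O(Ns\log N)$ time. Expanding the corners produces $O(Ns\log^2N)$ terms. Each is labeled by a sample and two basis functions, that is, by three integers of size $O(Ns)$. A radix sort therefore collects equal labels in linear time. We keep only the columns that occur.

(b) It suffices to compute $G=\Phi\,{\rm diag}(\mu)\,\Phi^{\sf T}$. We split the columns as Yuster and Zwick do \cite{YZ}. Let $Z=O(Ns\log^2N)$ be the number of nonzero entries of $\Phi$, let $d_k$ be the number in column $k$, and fix $g\ge1$. Fewer than $g$ columns have $d_k>Z/g$, and one dense product handles them in time $\MM(N,g)$. We add the contributions of the other columns entry by entry, in time proportional to $\sum d_k^2\le Z^2/g$. Now optimize $g$ and use \eqref{eq:tau}.

(c) Put $\alpha_i=(G_{i,i},1,(-2\mu_k\Phi_{i,k})_k)$ and $\beta_j=(1,G_{j,j},(\Phi_{j,k})_k)$. Then $U_{i,j}=\alpha_i\cdot\beta_j$, and so
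\[
\sum_jU_{i,j}^2x_j=(\alpha_i\otimes\alpha_i)\cdot\sum_jx_j\,\beta_j\otimes\beta_j .
\]
Each tensor has $O(s^2\log^4N)$ nonzero entries, and a radix sort aligns them.
\end{proof}

Sums over pairs can be computed directly from the corners, by multidimensional divide and conquer \cite{Bentley}.

\begin{theorem}\label{thm:sums}
Given $x,y\in\R^N$, we can compute $Ux$, and $C_{x,y}(e)$ for every edge $e$, in $O(n+Ns\log N)$ time and $O(n+Ns)$ space.
\end{theorem}

\begin{proof}
Write $|P_i(e)-P_j(e)|=P_i(e)+P_j(e)-2\min(P_i(e),P_j(e))$. The first two terms require only the sums $\sum_ix_iP_i(e)$ and $\sum_jy_jP_j(e)$ for each $e$, and the sum $\sum_el(e)P_i(e)=\sum_vP_i(\{v\})D_{\rho,v}$ for each $i$. These take $O(n+Ns)$ time.

For the third term we work in one piece at a time. Multiplying two copies of \eqref{eq:corners} and integrating over $z$ gives
\[
\min(P^a_i(e),P^a_j(e))=\sum_{p,q}\sigma_p\sigma_q\min(t_p,t_q)\,\chi_{v_p}(e)\chi_{v_q}(e),
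\]
where $p$ runs over the corners of sample $i$ and $q$ over those of sample $j$. For a corner $p$ of sample $i$, put $x_p=\sigma_px_i$ and $y_p=\sigma_py_i$. It suffices to compute, with sums over all corners of the piece,
\[
g(p)=\sum_qx_q\min(t_p,t_q)\langle\chi_{v_p},\chi_{v_q}\rangle,\qquad
c(e)=\sum_{p,q}x_py_q\min(t_p,t_q)\,\chi_{v_p}(e)\chi_{v_q}(e).
\]
Indeed, the third term contributes $-2\sigma_pg(p)$ to $(Ux)_i$ for each corner $p$ of sample $i$. It contributes $-2l(e)c(\bar e)$ to $C_{x,y}(e)$.

Sort the corners by $t_p$. We compute $g$ and $c$ for a sorted list of $m$ corners recursively, on the tree induced by their nodes. One corner takes constant time. Otherwise, split the list into a lower half $L$ and an upper half $H$. The pairs within each half are handled by a recursive call. Constructing the two smaller induced trees, and copying the returned values of $c$ back along their paths, takes $O(m)$ time.

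For a pair with one corner in each half, the minimum is the value of the corner in $L$. For weights $u_p$ on the corners, write $u_L(e)=\sum_{p\in L}u_p\chi_{v_p}(e)$, and define $u_H$ likewise. Write $xt$ for the weights $x_pt_p$, and $yt$ for $y_pt_p$. These pairs contribute
\begin{align*}
&(xt)_L(e)\,y_H(e)+(yt)_L(e)\,x_H(e)&&\text{to }c(e),\\
&\langle\chi_{v_p},(xt)_L\rangle&&\text{to }g(p)\text{ for }p\in H,\\
&t_p\,\langle\chi_{v_p},x_H\rangle&&\text{to }g(p)\text{ for }p\in L.
\end{align*}
The functions $u_L$ and $u_H$ are subtree sums, and the inner products are sums along root paths. One upward and one downward traversal compute all of them in $O(m)$ time. The recursion thus takes $O(m\log 2m)$ time and $O(m)$ space. Each piece has $O(N^2)$ corners and all pieces together have $O(Ns)$, which gives the bounds.
\end{proof}

We turn to explaining individual distances. All differential abundance vectors together are too large to list in sublinear time per pair, but their dominant entries can be found exactly. The proof uses the bit tests of \cite{CM} and the residue classes of \cite{GaM}.

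\begin{theorem}\label{thm:heavy}
Let $1/n\le\theta\le1$. In total time $\Ot(\theta^{-2}(n+\tau(N,s)))$ we can list, for every pair with $U_{i,j}>0$, all edges $e$ with $|\DA_{i,j}(e)|\ge\theta\,U_{i,j}$, together with their values $\DA_{i,j}(e)$.
\end{theorem}

\begin{proof}
To \emph{test} a set $E'\subseteq E$, set all lengths outside $E'$ to zero and apply Theorem~\ref{thm:main}(b). This gives the total contribution $\sum_{e\in E'}|\DA_{i,j}(e)|$ for all pairs at once.

Number the edges by distinct nonnegative integers below $n$, and let $r=\lfloor\theta^{-1}\log_2n\rfloor+1$. For each of the first $r$ primes, test every residue class of edges modulo that prime. For each class and each bit position, also test the edges of the class whose number has a one in that position. The first $r$ primes have sum $O(r^2\log 2r)$, so there are $\Ot(\theta^{-2})$ tests. For each pair and each class, form a candidate number. It has a one in exactly those positions whose test gave more than half the contribution of the class.

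Suppose that $e$ contributes at least $\theta U_{i,j}$. Any other edge is congruent to $e$ modulo at most $\log_2n$ primes. By averaging, there is a prime for which the other edges in the class of $e$ contribute at most $U_{i,j}(\log_2n)/r<\theta U_{i,j}$. Then $e$ supplies more than half the contribution of its class, and the candidate for that class is $e$.

Finally, we evaluate each candidate and discard those below the threshold. The nodes below an edge form an interval in preorder. So $P_i(e)$ is found by binary search in the sorted support of $P_i$, stored with its prefix sums.
\end{proof}

A minimizing flow may have $\Omega(s)$ nonzero entries, so here we provide access on demand. For example, when $s\le N^{0.16}$, the next theorem with $B=\lceil\sqrt s\,\rceil$ takes $\Ot(N^{o(1)}\sqrt s)$ preprocessing time per pair and $\Ot(\sqrt s)$ time per query.

\begin{theorem}\label{thm:flow}
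Let the $P_i$ be probability distributions and let $B$ be an integer with $1\le B\le s$. There are minimizing flows $M^{i,j}$, one for each pair, such that after $\Ot(n+B\,\tau(N,s))$ preprocessing, any entry $M^{i,j}_{u,v}$ can be computed in $\Ot(s/B)$ time.
\end{theorem}

\begin{proof}
Call the edge from each internal node to a child with largest subtree \emph{heavy}, choosing one such child, and call the other edges \emph{light}. The heavy edges partition the nodes into paths, and every path of $T$ contains $O(\log n)$ light edges. Attach a pendant edge of length zero to each node, and move the mass of the node to the new leaf. Call the light and pendant edges \emph{links}. Number the links so that those hanging from one heavy path are consecutive and ordered from bottom to top.

We first define the flow. Fix $i,j$ and put $z(e)=P_i(e)-P_j(e)$. For a heavy path $\pi$, list the links $k$ hanging from it in order, with values $z(k)$. If there is a light edge $f$ above $\pi$, append it with value $-z(f)$. The values sum to zero. We say that a link \emph{enters} $\pi$ if its value is positive and \emph{leaves} $\pi$ if its value is negative. A light edge with $z\ne0$ leaves one of the two paths that it joins and enters the other.

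Give each link $k$ an interval of length $|z(k)|$. Lay the intervals of the links entering $\pi$ end to end in list order, starting from $0$. Do the same for the links leaving $\pi$. Equal positions define a piecewise translation from the entering intervals onto the leaving intervals. Start at a point of the interval of a pendant edge with $z>0$, and apply these maps in turn. The route never leaves a heavy path by the link through which it entered. It is therefore a simple path, and it ends at a pendant edge with $z<0$. By the same argument run backward, each point of each interval lies on exactly one route.

For $u\ne v$, let $M^{i,j}_{u,v}$ be the measure of the routes from $u$ to $v$, and let $M^{i,j}_{u,u}=\min(P_i(\{u\}),P_j(\{u\}))$. This is a flow, and mass $|z(k)|$ crosses each link $k$. Now let $e$ be a heavy edge of $\pi$. The links hanging from $\pi$ below $e$ form an initial segment of the list. Let $A$ and $A'$ be the total lengths of the entering and leaving intervals in this segment. A route crosses $e$ exactly when its position lies between $A$ and $A'$, so the mass crossing $e$ is $|A-A'|=|z(e)|$. By \eqref{eq:U}, the flow is minimizing.

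To compute $M^{i,j}_{u,v}$, follow the $O(\log n)$ links between the pendant edges of $u$ and $v$. If one of them has $z=0$ or is directed the wrong way, the entry is zero. Otherwise, the routes from $u$ that have followed these links so far occupy an interval. We update it at each link by one translation and one intersection, and we return its final length. For this we need the starting positions of the link intervals. These are sums, over consecutive links $k$, of $P_i(k)-\min(P_i(k),P_j(k))$ or of $P_j(k)-\min(P_i(k),P_j(k))$. Each sample is nonzero on $O(s\log n)$ links, and we store these in order with their prefix sums. It remains to evaluate
\[
m_{i,j}(K)=\sum_{k\le K}\min(P_i(k),P_j(k)).
\]

Divide the list of sample $i$ into $B$ consecutive chunks of $\Ot(s/B)$ links. We store $m_{i,j}$ at the end of each chunk of $i$, for every $j$. Any other value is then found by scanning one chunk and looking up its links in the list of sample $j$.

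To obtain the stored values for the $b$th chunks, regard the lists as measures on the leaves of a star with unit lengths, with one leaf for each link that occurs. Apply Theorem~\ref{thm:main}(b) to the $N$ full lists and the $N$ lists cut off after chunk $b$. The identity $2\min(\xi,\eta)=\xi+\eta-|\xi-\eta|$ converts the distances into the required sums. These $B$ calls take $\Ot(B\,\tau(N,s))$ time.
\end{proof}

\subsection{Limits to further improvement}

We first show that the time in Theorem~\ref{thm:sums} is optimal, on every tree with positive lengths.

\begin{theorem}\label{thm:lower}
Let $T$ have positive edge lengths and at least $s\ge2$ nodes. Any deterministic algorithm that computes $\sum_{i<j}U_{i,j}$ from the masses by arithmetic operations and comparisons takes $\Omega(Ns\log N)$ steps in the worst case.
\end{theorem}

\begin{proof}
Support all samples on a fixed subtree with $s$ nodes that contains $\rho$. The values $P(e)$ on its $s-1$ edges are affine coordinates for the distributions on it. Choose an open box of feasible values. On each edge, the $N$ samples can be ordered independently within this box. This gives $(N!)^{s-1}$ nonempty open sets of inputs. On the set where $P_i(e)$ has rank $r_e(i)$ for all $i$ and $e$,
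\[
\sum_{i<j}U_{i,j}=\sum_el(e)\sum_i\big(2r_e(i)-N-1\big)P_i(e).
\]
These linear functions are all different.

An algorithm with at most $d$ steps has at most $3^d$ computation paths, and its output on each path is a fixed rational function. Each of the open sets has a subset of positive measure that follows a single path. The rational function of that path must be identical to the linear function of that set. Hence $3^d\ge(N!)^{s-1}$.
\end{proof}

We have no unconditional lower bound matching Theorem~\ref{thm:main}(b), but we can identify the problem on which its running time depends. In the \emph{shared taxa problem}, we are given $O(N)$ sets of at most $s$ elements, and we must find the size of every pairwise intersection. This is a sparse product of zero-one matrices, the problem that \cite{LUW} relates to all-pairs Hamming distances.

\begin{theorem}\label{thm:equiv}
Suppose that the edge lengths are integers of $O(\log nN)$ bits, and that each sample is a normalized vector of read counts of $O(\log nN)$ bits. Then computing $U$ exactly reduces, in time $\Ot(n+Ns+N^2)$, to $(\log nN)^{O(1)}$ instances of the shared taxa problem. Conversely, the shared taxa problem reduces to computing one Unifrac matrix on a star.
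\end{theorem}

\begin{proof}
Let $w=\lceil\log_2nN\rceil$, and let $R_i\le2^{O(w)}$ be the total count of sample $i$. Then $R_iR_jU_{i,j}$ is an integer, so it suffices to find $U_{i,j}$ with error less than $1/(2R_iR_j)$.

Every corner value of sample $i$ is a multiple of $1/R_i$. The values and norm of a product basis function depend on at most two integer lengths and three corner values. Hence all $\mu_k$ and $\Phi_{i,k}$ are rationals of $O(w)$ bits. Round the entries of $\Phi\,{\rm diag}(\mu)$ and of $\Phi$ to the nearest multiples of $2^{-cw}$. For a large enough constant $c$, the product of the rounded matrices determines $U$ to the required accuracy.

Separate signs and binary digits. This writes each rounded matrix as a linear combination of $O(w)$ zero-one matrices with $O(s\log^2N)$ ones per row. Each of these is a sum of $O(\log^2N)$ zero-one matrices with at most $s$ ones per row. The product of one such matrix with the transpose of another is read from a shared taxa instance with $2N$ sets.

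For the converse, take a star with unit lengths and one leaf for each element. Represent a set $A_i$ by mass $1/s$ on each of its elements, with any remaining mass on the center. Then $sU_{i,j}=|A_i|+|A_j|-2|A_i\cap A_j|$.
\end{proof}

Finally, Theorem~\ref{thm:sums} is unlikely to extend to graphs with even one cycle. The \emph{orthogonal vectors problem} asks whether two lists of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one from each list. An algorithm for it with time $N^{2-\varepsilon}d^{O(1)}$, for a fixed $\varepsilon>0$, would refute the strong exponential time hypothesis \cite{Wil}. The following reduction is modeled on one for $\ell_\infty$ distances in \cite{IS}.

\begin{theorem}\label{thm:cycle}
The orthogonal vectors problem reduces in $O(Nd)$ time to computing the sum of the earth mover's distances between two groups of $N$ distributions on a cycle with $d+2$ nodes.
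\end{theorem}

\begin{proof}
Let $m=d+1$. Join the nodes $0,1,\dots,m$ in a path with unit lengths, and close the cycle with an edge of length $m-1$. Call the vectors $u_i$ and $v_j$, and extend them by $u_{i,m}=1$ and $v_{j,m}=0$. For $1\le k\le m$, prescribe
\[
P_i(\{0,\dots,k-1\})=\frac{k+2-u_{i,k}}{m+1},\qquad Q_j(\{0,\dots,k-1\})=\frac{k+v_{j,k}}{m+1}.
\]
Both sequences are nondecreasing and lie in $[0,1]$, so they define distributions. Their difference is $z_k=(2-u_{i,k}-v_{j,k})/(m+1)\ge0$.

If net mass $a$ moves from $0$ to $m$ along the closing edge, then net mass $z_k-a$ must move from $k-1$ to $k$. The distance from $P_i$ to $Q_j$ is therefore
\[
\min_{a\in\R}\Big((m-1)|a|+\sum_{k=1}^m|z_k-a|\Big)=\sum_{k=1}^mz_k-\min_kz_k .
\]
The equality holds because the expression decreases for $a<\min_kz_k$ and increases afterward. Now $\min_kz_k$ is $1/(m+1)$ if $u_i$ and $v_j$ are orthogonal, and $0$ otherwise. The sum of $\sum_kz_k$ over all pairs takes $O(Nd)$ time to compute. So the sum of the distances determines the number of orthogonal pairs.
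\end{proof}

\section{Conclusion}

Linear time is optimal for one Unifrac distance, but it is not the cost per pair in a large study. On every tree, the samples have exact Euclidean coordinates that are as sparse as the samples themselves, up to a factor $O(\log^2N)$. This makes the distance matrix, the dominant clades of each pair and access to each minimizing flow polynomially cheaper than separate runs of EMDUnifrac. Comparisons between groups, with a full account of the clades responsible, take the optimal time $\Theta(Ns\log N)$ once the tree has been read.

The algorithm for groups uses only sorting and tree traversals. The exponents for the full matrix use theoretical matrix multiplication algorithms, and we do not claim that they are attained at practical sizes. By Theorem~\ref{thm:equiv}, any polynomial improvement in counting shared taxa carries over to weighted Unifrac on all trees, and a polynomial improvement for Unifrac is possible only if there is one for counting shared taxa.

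\end{document}
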